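\documentclass{article}
\usepackage[top=25mm,bottom=35mm,left=30mm,right=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\varepsilon}
\newcommand{\pers}{\mathrm{pers}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\warc}{w_{\mathrm{arc}}}
\newcommand{\rH}{\widetilde H}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{A sharp threshold for dimension-free stability of\\ persistence weighted kernels on the unit ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistence weighted Gaussian kernel (PWGK) of Kusano, Fukumizu and Hiraoka is Lipschitz stable for bounded data in $\R^d$ when its weight exponent $p$ exceeds $d+1$. This paper asks how far the dependence on $d$ can be removed, for \v Cech diagrams of finite subsets of the Euclidean unit ball and a constant valid in all homological degrees. We prove that the persistences $t_1,t_2$ of any two generators satisfy $2\arcsin t_1+\arcsin t_2\le\pi$, which is sharp already for three points in the plane. Hence at most one generator has persistence above $\sqrt3/2$, whereas $2^{\lfloor d/2\rfloor}$ generators can come arbitrarily close to this value. At fixed bandwidth, a nonnegative Lipschitz function of the persistence therefore gives a dimension-free stability constant if and only if it vanishes on $[0,\sqrt3/2]$. For the PWGK weight, the constant changes from exponential in $d$ to linear in $p$ at a critical ratio $p/d=\lambda_*$, which we locate between $2.409$ and $17.08$.
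\end{abstract}

\section{Introduction}

Topological data analysis describes a finite set $X\subset\R^d$ by growing balls around its points. Components, rings and cavities of the union appear and disappear as the radius increases. The {\em persistence diagram} records each of them as a birth-death pair, called a {\em generator}, and the difference of the two radii is its {\em persistence}.

For statistical use, a diagram is usually converted to a vector. Kusano, Fukumizu and Hiraoka \cite{KFH16} place a Gaussian at each generator $x$, multiply it by the weight $\arctan(C\,\pers(x)^p)$, and take the sum. Their main theorem says that, for $p>d+1$, this vector is a Lipschitz function of the data in the Hausdorff distance. The constant is independent of the number of points and of the homological degree. Both the constant and the condition on $p$, however, depend on $d$, and the constant contains an unspecified factor that counts the simplices of a triangulation.

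It is natural to ask whether a better proof, or a better weight, would remove this dependence. We answer this question for data in the Euclidean unit ball, where every persistence is at most $1$. We fix the bandwidth and allow any nonnegative Lipschitz weight that depends only on the persistence. As in \cite{KFH16}, the constant must serve all degrees.

Our contributions are the following. (i) We determine the possible values of the two largest persistences. In any dimension, and with all degrees pooled, they obey the same inequality as the two shorter half-sides of a triangle inscribed in the unit circle. In particular, only one generator can have persistence above $\sqrt3/2$. (ii) A weight has a dimension-free constant exactly when it vanishes on $[0,\sqrt3/2]$, and every other weight has a constant at least of order $2^{d/2}$. Thus a dimension-free kernel of this type sees at most one generator of each data set. (iii) For the weight of \cite{KFH16} with fixed $C$, the constant is exponential in $d$ well beyond $p=d+1$. It becomes linear in $p$ only after $p/d$ passes a critical value $\lambda_*\in(2.409,17.08)$. We do not determine $\lambda_*$ exactly.

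The examples for (ii) and (iii) have degree growing with $d$. For rings, and for each fixed degree $q\ge1$, a different construction gives exponential growth unless the weight vanishes on $[0,\sqrt{8/15}]$.

Several earlier works are relevant. The proof in \cite{KFH16} rests on the total persistence bound of \cite{CEHM10}. Divol and Polonik \cite{DP19} obtain H\"older continuity for $d<p\le d+1$. Arnal, Cohen-Steiner and Divol \cite{ACD24} replace the ambient dimension by the intrinsic one in total persistence bounds for suitable samples of generic submanifolds. These results concern exponents in a fixed ambient space. Balitskiy, Coskunuzer and M\'emoli \cite{BCM24} bound the persistence of a single class by widths of the data, while our inequality relates two classes.

The closest geometric result is due to Petrunin \cite{Pe24}: a closed smooth submanifold of the unit ball with normal curvatures below $2/\sqrt3$ is a sphere. Contribution (i) is a homological counterpart that needs no smoothness or curvature assumption, and its proof is different. In degree zero, the number of long generators is governed by Rankin's bound for spherical codes \cite{Ra55}. Configurations on orthogonal circles, which we use in Section \ref{sec:join}, were used by Edelsbrunner and Pach \cite{EP24} to produce many short-lived holes. Our main argument adapts the rotation trick familiar from $K$-theory \cite{At68}.

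Section \ref{sec:background} fixes the notation, Section \ref{sec:results} states the theorems, and Section \ref{sec:examples} presents the examples. The remaining proofs are in the Supplementary Material.

\section{Background}\label{sec:background}

Homology has coefficients in an arbitrary fixed field. We write $B^d$ for the closed unit ball of $\R^d$ and $S^{d-1}$ for its boundary. A {\em data set} is a nonempty finite set.

\subsection{Persistence diagram}

For a data set $X\subset B^d$ and $r>0$, let $X_r$ be the union of the open balls of radius $r$ centered at the points of $X$. The reduced homology $(\rH_q(X_r))_{r>0}$ is a finite direct sum of interval modules $(x^-,x^+]$. The diagram $D_q(X)$ is the multiset of the generators $x=(x^-,x^+)$, and $D_*(X)$ is the disjoint union of $D_q(X)$ over $0\le q<d$. For $b\le r$, the rank of $\rH_q(X_b)\to\rH_q(X_r)$ is the number of $x\in D_q(X)$ with $x^-<b$ and $r\le x^+$.

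By the nerve theorem, these are the diagrams of the \v Cech filtration. They do not change if the balls are closed, if the balls are intersected with $B^d$, or if $\R^d$ is placed in a larger Euclidean space. Since $X_r$ is star-shaped for $r>1$, all generators lie in $[0,1]^2$. We put
\[
\pers(x)=x^+-x^-,\qquad \ell(x)=\sqrt{(x^+)^2-(x^-)^2},
\]
so that $\pers(x)\le\ell(x)\le1$.

\subsection{Stability with respect to $d_B$}

The bottleneck distance $d_B$ is the least $\ee$ for which two diagrams can be matched, with points allowed to go to the diagonal, so that no point moves by more than $\ee$ in the maximum norm.

\begin{prop}[\cite{CEH07,CCGGO09}]\label{prop:stab}
If the sub-level filtrations of two continuous functions $f,g:\R^d\to\R$ have finite diagrams, then these diagrams are within bottleneck distance $\|f-g\|_\infty$ in each degree. In particular, $d_B(D_q(X),D_q(X'))\le d_H(X,X')$, where $d_H$ is the Hausdorff distance.
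\end{prop}

\subsection{Weighted kernel embedding}

Fix $\sigma>0$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k_G(x,y)=e^{-|x-y|^2/(2\sigma^2)}$ on $\R^2$. A {\em weight} is a Lipschitz function $w:[0,1]\to[0,\infty)$ with $w(0)=0$. Set
\[
\Phi^w_q(X)=\sum_{x\in D_q(X)}w(\pers(x))\,k_G(\cdot,x),\qquad
L_{d,q}(w)=\sup_{X\ne X'}\frac{\|\Phi_q^w(X)-\Phi_q^w(X')\|_{\mathcal H}}{d_H(X,X')},
\]
where $X,X'$ range over the data sets in $B^d$. Let $L_d(w)=\max_qL_{d,q}(w)\in[0,\infty]$.

The PWGK corresponds to $\warc(t)=\arctan(Ct^p)$, where we take $C>0$ and $p\ge1$. For the unit ball, the stability theorem of \cite[Section 3.2]{KFH16} states that $L_d(\warc)<\infty$ if $p>d+1$. Thus $L_d(\warc)$ is the best possible constant in that theorem.

\section{Stability in high dimensions}\label{sec:results}

We first state the geometric theorem and then its consequences for kernels.

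\subsection{The two longest generators}

\begin{thm}\label{thm:two}
{\rm (a)} Let $X\subset B^d$ be a data set, and let $x_1,x_2$ be two different members of the multiset $D_*(X)$, of equal or different degrees. Then
\[
2\arcsin\ell(x_1)+\arcsin\ell(x_2)\le\pi .
\]
The same inequality therefore holds with $\pers$ in place of $\ell$, and at most one generator has persistence greater than $\sqrt3/2$.

{\rm (b)} Conversely, let $1\ge t_1\ge t_2>0$ and $2\arcsin t_1+\arcsin t_2\le\pi$. Some three-point set $T\subset B^2$ has $D_0(T)=\{(0,t_1),(0,t_2)\}$. Moreover, for every $k\ge1$ and $\ee>0$ there is a data set $X\subset B^{2k}$ such that $D_{k-1}(X)$ contains $2^k$ generators of persistence at least $t_2-\ee$, one of which has persistence at least $t_1-\ee$.
\end{thm}

Taking $t_1=t_2=\sqrt3/2$ shows that the maximal number of generators of persistence greater than $t$ is one for $\sqrt3/2\le t<1$, and at least $2^{\lfloor d/2\rfloor}$ for $t<\sqrt3/2$.

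The threshold corresponds to the angle $\pi/3$. We move the data to a sphere and represent the obstacles to filling its cycles by a second subset of that sphere. If the two subsets are more than $\pi/3$ apart, no half great circle can carry four points belonging alternately to them. This allows us to exchange two persistent classes by a rotation of $\R^n\times\R^n$, which forces the classes to be proportional.

\subsection{Weights with a dimension-free constant}

\begin{thm}\label{thm:weights}
Let $w$ be a weight and let $\sigma>0$ be fixed.
\begin{enumerate}
\item[\rm (a)] If $w$ vanishes on $[0,\sqrt3/2]$, then $L_d(w)\le4\Lip(w)+2\sqrt2\,\|w\|_\infty/\sigma$ for all $d$.
\item[\rm (b)] Otherwise there is $c>0$ such that $L_d(w)\ge c\,2^{d/2}$ for all $d\ge2$.
\item[\rm (c)] If $w$ is not identically zero on $[0,\sqrt{8/15}]$, then for each fixed $q\ge1$ there is $\gamma>1$ such that $L_{d,q}(w)\ge\gamma^d$ for all large $d$.
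\end{enumerate}
\end{thm}

\subsection{The exponent of the PWGK}

In \cite{KFH16} the weight changes with the dimension through $p$. The next theorem shows how fast $p$ has to grow.

\begin{thm}\label{thm:exponent}
For all $d\ge2$, $p\ge1$ and $C,\sigma>0$,
\begin{equation}\label{eq:explicit}
L_d(\warc)\ge e^{-1/(2\sigma^2)}\arctan(C)\;2^{\lfloor d/2\rfloor}\bigl(\sqrt3/2\bigr)^p .
\end{equation}
Moreover, there is a number $\lambda_*$, depending at most on the coefficient field, with
\[
2.409<\frac{\log2}{\log(4/3)}\le\lambda_*\le\frac{2\log(35/3)}{\log(4/3)}<17.08,
\]
such that the following hold for all $C,\sigma>0$.
\begin{enumerate}
\item[\rm (a)] For $0<\lambda<\lambda_*$ there are $\gamma(\lambda)>1$ and $d_0(\lambda)$ such that $L_d(\warc)\ge e^{-1/(2\sigma^2)}\arctan(C)\,\gamma^d$ whenever $d\ge d_0$ and $1\le p\le\lambda d$.
\item[\rm (b)] For $\lambda>\lambda_*$ there is $d_0(\lambda)$ such that, whenever $d\ge d_0$ and $p\ge\lambda d$,
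\begin{equation}\label{eq:linear}
\frac{Cp}{1+C^2}\le L_d(\warc)\le C\Bigl(2p+\frac{\sqrt2}{\sigma}\Bigr).
\end{equation}
The bounds \eqref{eq:linear} also hold for every $d\ge1$ if $p\ge18d+9$.
\end{enumerate}
\end{thm}

The factor $\arctan(C)$ is the maximum of the weight on $[0,1]$. Decreasing $C$ therefore shrinks the signal as much as it shrinks these lower bounds. For $p=d+2$, the smallest integer allowed in \cite{KFH16}, inequality \eqref{eq:explicit} gives growth of order at least $(3/2)^{d/2}$.

\section{Examples}\label{sec:examples}

This section describes the data sets behind the lower bounds.

\subsection{Joins}\label{sec:join}

For a compact set $A\subset S^{n-1}$, let $\hat A=\{0\}\cup\{sa\mid s>0,\ a\in A\}$ be its cone. Compact sets $A\neq\emptyset$ and $Y$ in $S^{n-1}$ form a {\em $\theta$-separated pair}, where $0<\theta<\pi/2$, if $\angle(a,y)\ge\theta$ for all $a\in A$ and $y\in Y$. The {\em rank} of the pair is the rank of the map
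\[
\iota:\rH_*(A)\to\rH_*(\R^n\setminus\hat Y)
\]
induced by inclusion. Since cones are contractible, raising degrees by one identifies $\iota$ with
\begin{equation}\label{eq:relative}
H_*(\hat A,\hat A\setminus\{0\})\to H_*(\R^n,\R^n\setminus\hat Y).
\end{equation}

\begin{lem}\label{lem:join}
Let $(A,Y)$ be a $\theta$-separated pair in $S^{n-1}$ of rank at least $N$, and let $J=S^{kn-1}\cap\hat A^k$ be the join of $k$ orthogonal copies of $A$. Let $0<\ee<\sin\theta$, and let $X\subset J$ be a data set with $J\subset X_\ee$. Then $D_*(X)$ has at least $N^k$ generators of persistence greater than $\sin\theta-\ee$. If $\iota$ has rank at least $N$ in degree $q$, they can be taken in degree $k(q+1)-1$.
\end{lem}

\begin{proof}
For $a=(a_i)\in J$ and $y=(y_i)\in\hat Y^k$, we have $|a-y|^2\ge\sum_i|a_i|^2\sin^2\theta=\sin^2\theta$. Hence
\[
J\subset X_\ee\subset X_{\sin\theta}\subset\R^{kn}\setminus\hat Y^k .
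\]
By \eqref{eq:relative} and the K\"unneth formula \eqref{eq:kunneth}, the composite induces $\iota^{\otimes k}$ in reduced homology, with the stated shift of degree. The middle inclusion therefore has rank at least $N^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}\,(b)]
Put $\theta_i=\arcsin t_i$ for $i=1,2$, and $\theta_0=\pi-\theta_1-\theta_2$. The assumption gives $\theta_0\ge\theta_1\ge\theta_2$ and $\theta_1<\pi/2$. Let $T$ consist of three points that divide $S^1$ into arcs of lengths $2\theta_0,2\theta_1,2\theta_2$. The two shortest sides of this triangle are $2t_1$ and $2t_2$, which gives $D_0(T)$.

Together with the midpoints of all three arcs, $T$ forms a $\theta_2$-separated pair of rank $2$ in degree zero. Together with the midpoints of the first two arcs, it forms a $\theta_1$-separated pair of rank $1$ in degree zero. We may assume $\ee<t_2$. Apply Lemma \ref{lem:join} to both pairs, with the same set $X$.
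\end{proof}

\subsection{Rings}

If $D_0(X)$ has $N$ generators of persistence at least $t>1/\sqrt2$, then $X$ contains $N+1$ points at mutual distances at least $2t$. Rankin's bound \cite{Ra55} then gives $N\le1/(2t^2-1)$ in every dimension. One might expect the same threshold $1/\sqrt2$ in every fixed degree. This fails already for rings.

\begin{prop}\label{prop:rings}
Let $q\ge1$ and $0<t<\sqrt{8/15}$. There is $\gamma>1$ such that, for all large $d$, some data set $X\subset B^d$ has at least $\gamma^d$ generators of persistence greater than $t$ in $D_q(X)$.
\end{prop}

The data lie on closed geodesics of a two-dimensional torus, with pairwise different slopes, which are pulled apart in additional coordinates. The additional coordinates prevent any \v Cech triangle from meeting three different curves. Since any two slopes are linearly independent, the remaining triangles create no relation among the curves. The details are in Appendix \ref{app:rings}.

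\section{Conclusion}

We have found the exact constraint on the two longest generators of data in the unit ball. It identifies the weights whose Gaussian embedding is stable uniformly in the dimension and the degree. We have also shown that the condition $p>d+1$ of \cite{KFH16} allows an exponentially large constant, and that a subexponential constant requires $p$ to be asymptotically at least $2.409\,d$. Two numbers remain undetermined: the critical ratio $\lambda_*$, and the threshold in a fixed degree $q\ge1$, which lies between $\sqrt{8/15}$ and $\sqrt3/2$.

\newpage
\section*{Supplementary Material}

Appendix \ref{app:tools} contains two topological lemmas, from which Appendix \ref{app:two} deduces Theorem \ref{thm:two}\,(a). Appendix \ref{app:total} estimates total persistence, and Appendix \ref{app:kernel} proves the theorems on kernels. Appendix \ref{app:rings} proves Proposition \ref{prop:rings}; of our other results it uses only Lemmas \ref{lem:join} and \ref{lem:lift}.

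\appendix

\section{Topological tools}\label{app:tools}

We use the K\"unneth formula in the following form \cite[Section 5.3]{Sp66}. If $P'\subset P$ and $Q'\subset Q$ are open, then the cross product
\begin{equation}\label{eq:kunneth}
H_*(P,P')\otimes H_*(Q,Q')\to H_*\bigl(P\times Q,\ (P'\times Q)\cup(P\times Q')\bigr)
\end{equation}
is a natural isomorphism. On homogeneous classes it commutes with the exchange of factors up to sign.

\subsection{Exchanging two classes}

\begin{lem}\label{lem:rotation}
Let $A_1,A_2,Y_1,Y_2\subset S^{n-1}$. Suppose that each $(A_i,Y_j)$ is a $\theta_{ij}$-separated pair, with induced map $\iota_{ij}$, and that
\begin{equation}\label{eq:angles}
\theta_{11}+\theta_{21}+\theta_{22}>\pi,\qquad 2\theta_{11}+\theta_{12}>\pi .
\end{equation}
If homogeneous classes $\zeta_i\in\rH_*(A_i)$ satisfy $\iota_{11}\zeta_1\ne0$ and $\iota_{22}\zeta_2\ne0$, then $\iota_{11}\zeta_1$ is a scalar multiple of $\iota_{21}\zeta_2$.
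\end{lem}

\begin{proof}
We first show that $(-A_1)\cap Y_2=\emptyset$. Suppose that $z\in A_1$ and $-z\in Y_2$. Every $a\in A_1$ then satisfies $\angle(a,z)\le\pi-\theta_{12}<2\theta_{11}$. Each point of the segment $[a,z]$ is thus nonzero and makes an angle less than $\theta_{11}$ with $a$ or with $z$. These segments contract $A_1$ to $z$ inside $\R^n\setminus\hat Y_1$, contrary to $\iota_{11}\zeta_1\ne0$. Consequently $a\mapsto-a$ induces a map $\nu:\rH_*(A_1)\to\rH_*(\R^n\setminus\hat Y_2)$.

For $0\le\tau\le\pi/2$, define a rotation of $\R^n\times\R^n$ by
\[
R_\tau(v_1,v_2)=(v_1\cos\tau+v_2\sin\tau,\ -v_1\sin\tau+v_2\cos\tau).
\]
We claim that no nonzero $(v_1,v_2)\in\hat A_1\times\hat A_2$ has its image $(y_1,y_2)$ in $\hat Y_1\times\hat Y_2$. For $\tau=0$ this follows from $\hat A_i\cap\hat Y_i=\{0\}$. For $\tau=\pi/2$ it follows from $\hat A_2\cap\hat Y_1=(-\hat A_1)\cap\hat Y_2=\{0\}$. Suppose that the claim fails for some $0<\tau<\pi/2$.

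If $v_1,v_2$ are linearly dependent, then $y_1$ is either zero or a positive multiple of a nonzero $v_i$. The second case contradicts $\hat A_i\cap\hat Y_1=\{0\}$. In the first case $v_2=y_1\sin\tau+y_2\cos\tau=y_2\cos\tau\ne0$, which contradicts $\hat A_2\cap\hat Y_2=\{0\}$.

If $v_1,v_2$ are independent, the direction of $v_1\cos\phi+v_2\sin\phi$ turns monotonically through the angle $\pi$ as $\phi$ runs over $[0,\pi]$. At $\phi=0,\tau,\pi/2,\pi/2+\tau$ this vector equals $v_1,y_1,v_2,y_2$. Hence
\[
\theta_{11}+\theta_{21}+\theta_{22}\le\angle(v_1,y_1)+\angle(y_1,v_2)+\angle(v_2,y_2)<\pi,
\]
contrary to \eqref{eq:angles}. This proves the claim.

Thus $R_\tau$ is a homotopy of maps of pairs
\[
\bigl(\hat A_1\times\hat A_2,\ (\hat A_1\times\hat A_2)\setminus\{0\}\bigr)\to\bigl(\R^{2n},\ \R^{2n}\setminus(\hat Y_1\times\hat Y_2)\bigr)
\]
from the inclusion to $(v_1,v_2)\mapsto(v_2,-v_1)$. By \eqref{eq:relative} and \eqref{eq:kunneth},
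\[
\iota_{11}\zeta_1\otimes\iota_{22}\zeta_2=\pm\,\iota_{21}\zeta_2\otimes\nu\zeta_1 .
\]
The left side is nonzero, so the first factors are proportional.
\end{proof}

\subsection{From the ball to a sphere}

\begin{lem}\label{lem:lift}
Let $X\subset B^d$ be a data set. For each $b\in(0,1)$ there are a compact set $A_b\subset S^d$ and a continuous map $f_b:X_b\to A_b$, and for each $r\in(0,1)$ there are a compact set $Y_r\subset S^d$ and a continuous map $g_r:\R^{d+1}\setminus\hat Y_r\to X_r$, with the following properties. Whenever $b<r$, the pair $(A_b,Y_r)$ is $\theta$-separated with
\[
\cos\theta=\sqrt{(1-r^2)/(1-b^2)},
\]
and $g_r\circ f_b$ is homotopic to the inclusion $X_b\subset X_r$. In particular, $\sin\theta\ge r-b$, and in each degree the rank of the pair is at least that of $\rH_*(X_b)\to\rH_*(X_r)$.
\end{lem}

\begin{proof}
For $y\in X_b$, let $\mu_y$ be the probability measure on $X$ proportional to $(b^2-|y-\bm x|^2)_+$. Let $m=m(y)$ be its mean and $v=v(y)=\sum_{\bm x}\mu_y(\bm x)|\bm x-m|^2$ its variance. For all $z\in\R^d$,
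\begin{equation}\label{eq:variance}
\sum_{\bm x\in X}\mu_y(\bm x)|z-\bm x|^2=v+|z-m|^2 .
\end{equation}
The choices $z=y$ and $z=0$ give $v+|y-m|^2<b^2$ and $v+|m|^2\le1$. Put $e=\sqrt{1-v}>\sqrt{1-b^2}$ and
\[
f_b(y)=e^{-1}\Bigl(m,\sqrt{1-v-|m|^2}\Bigr)\in S^d,
\]
and let $A_b$ be the closure of $f_b(X_b)$. With $c=\sqrt{1-r^2}$ and $P:\R^{d+1}\to\R^d$ the projection onto the first $d$ coordinates, put
\[
Y_r=\{u\in S^d\mid cPu\notin X_r\},\qquad g_r(u)=cP(u/|u|).
\]

Now let $b<r$. By \eqref{eq:variance}, the ball $U_y=\{z\mid v+|z-m|^2<r^2\}$ lies in $X_r$, and it contains $y$. For $u\in S^d$,
\[
v+|cPu-m|^2\le v+|cu-ef_b(y)|^2=1+c^2-2ce\inn{u}{f_b(y)} .
\]
Since $r^2=1-c^2$, we get $cPu\in U_y$ whenever $\inn{u}{f_b(y)}>c/e$. Every $u\in Y_r$ therefore satisfies $\inn{u}{f_b(y)}\le c/e\le\cos\theta$, which proves the separation. Since $c/e<1$, the choice $u=f_b(y)$ gives $g_r(f_b(y))\in U_y$. The straight-line homotopy from $y$ to $g_r(f_b(y))$ thus stays in $X_r$.
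\end{proof}

\section{Proof of Theorem \ref{thm:two}\,(a)}\label{app:two}

Suppose that the inequality fails. Choose $x_i^-<b_i<r_i<x_i^+$ so that it still fails for $\ell_i=\sqrt{r_i^2-b_i^2}$. We may assume $\ell_1\ge\ell_2$, since otherwise exchanging the indices increases the left side. With $\alpha=\arccos\ell_1$, the failure reads $\arcsin\ell_2>2\alpha$. Hence
\[
0<\alpha<\pi/6,\qquad \ell_2>\sin2\alpha .
\]
Put $e_i=\sqrt{1-b_i^2}$ and $c_i=\sqrt{1-r_i^2}$. From $e_i^2-c_i^2=\ell_i^2$ and $e_i\le1$, we obtain
\[
c_1\le\sin\alpha<\sin2\alpha<e_2,\qquad c_2<\cos2\alpha<\cos\alpha\le e_1 .
\]
Thus $b_i<r_j$ for all $i,j$. By Lemma \ref{lem:lift}, the pair $(A_{b_i},Y_{r_j})$ is $\theta_{ij}$-separated with $\cos\theta_{ij}=c_j/e_i$. Note that $\sin\theta_{ii}=\ell_i/e_i$.

We verify \eqref{eq:angles}. Let $\alpha'=\arcsin(\sin\alpha/e_2)\ge\alpha$. Since $\sin\alpha'<1/(2\cos\alpha)<1/\sqrt2$, we have $2\alpha'<\pi/2$. Moreover,
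\[
\sin2\alpha'=\frac{2\sin\alpha\cos\alpha'}{e_2}\le\frac{\sin2\alpha}{e_2}<\sin\theta_{22},
\]
so $\theta_{22}>2\alpha'$. From $\sin\theta_{11}\ge\cos\alpha$ and $\cos\theta_{21}\le\sin\alpha'$, both $\theta_{11}$ and $\theta_{21}$ are at least $\pi/2-\alpha'$. This gives the first inequality in \eqref{eq:angles}. The second follows from
\[
\cos(\pi-2\theta_{11})=\frac{2\ell_1^2}{e_1^2}-1\ge\frac{2\ell_1^2-1}{e_1^2}\ge\frac{\cos2\alpha}{e_1}>\frac{c_2}{e_1}=\cos\theta_{12}.
\]

Let $z_i\in\rH_*(X_{b_i})$ be a nonzero element of the interval summand of $x_i$, and put $\zeta_i=(f_{b_i})_*z_i$. By Lemma \ref{lem:lift}, $(g_{r_j})_*\iota_{ij}\zeta_i$ is the image of $z_i$ in $\rH_*(X_{r_j})$. In particular $\iota_{ii}\zeta_i\ne0$, so Lemma \ref{lem:rotation} applies. After applying $(g_{r_1})_*$, it shows that the nonzero image of $z_1$ in $\rH_*(X_{r_1})$ is a multiple of the image of $z_2$. This is impossible, because the two images lie in different direct summands. \qed

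\section{Total persistence}\label{app:total}

Let $N_X(t)$ be the number of $x\in D_*(X)$ with $\pers(x)>t$. We first bound it by the area formula, in the manner of the Alexandrov--Bakelman--Pucci estimate.

\begin{lem}\label{lem:count}
For every data set $X\subset B^d$ and $t>0$, we have $N_X(t)\le\frac12(1+8/t^2)^d$.
\end{lem}

\begin{proof}
Put $\rho=t^2/4$. For $\ee>0$ and $|u|\le\rho$, define
\[
F(z)=\ee\log\sum_{\bm x\in X}\exp\frac{\inn{\bm x}{z}-|\bm x|^2/2}{\ee},\qquad G_u(z)=\frac{|z|^2}2-F(z+u).
\]
The function $F$ is smooth and convex, and $|\nabla F|\le1$. Hence $G_u$ is proper and bounded below, and it differs from $\frac12\mathrm{dist}(\cdot,X)^2$ by at most $\rho+\ee\log|X|$.

The critical points of $G_u$ correspond to the solutions $y=z+u$ of $y-\nabla F(y)=u$. By Sard's theorem, $G_u$ is a Morse function for almost every $u$. Let $\Omega=\{y\mid|y-\nabla F(y)|\le\rho\}$. The area formula gives
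\[
\int_{|u|\le\rho}\#\mathrm{Crit}(G_u)\,du=\int_\Omega|\det(I-\nabla^2F)|\le\int_\Omega\det(I+\nabla^2F)\le(2+\rho)^d\,\mathrm{vol}(B^d).
\]
The last step holds because $y\mapsto y+\nabla F(y)$ is injective and has norm at most $2+\rho$ on $\Omega$. So some $G_u$ is a Morse function with at most $(1+2/\rho)^d$ critical points, and it has at most half as many finite intervals.

A generator with $\pers(x)>t$ gives an interval of $\frac12\mathrm{dist}(\cdot,X)^2$ of length $\ell(x)^2/2>2\rho$. If $\ee$ is small enough, Proposition \ref{prop:stab} matches all these intervals to different finite intervals of $G_u$.
\end{proof}

We now define
\begin{equation}\label{eq:lambda}
\lambda_*=\sup\frac{\log N}{n\log(1/\sin\theta)},
\end{equation}
where the supremum is over all $n$, all $\theta$, and all $\theta$-separated pairs in $S^{n-1}$ of rank $N\ge2$. The equilateral triangle in Section \ref{sec:join} has $n=N=2$ and $\theta=\pi/3$, so $\lambda_*\ge\log2/\log(4/3)$.

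For the upper bound, take any such pair and put $t=\sin\theta$. Apply Lemma \ref{lem:join} with $k=1$ and let $\ee\to0$. Theorem \ref{thm:two}\,(a) gives $t\le\sqrt3/2$, and Lemma \ref{lem:count} gives $N\le(1+8/t^2)^n$. Let $\Lambda=2\log(35/3)/\log(4/3)$. The function $t^\Lambda(1+8/t^2)$ is increasing and equals $1$ at $t=\sqrt3/2$. Hence $N\le t^{-\Lambda n}$ and $\lambda_*\le\Lambda$.

\begin{prop}\label{prop:total}
The inequality
\[
\sum_{x\in D_*(X)}\pers(x)^s\le1
\]
holds for every data set $X\subset B^d$ if $s\ge18d+8$. For each $\lambda>\lambda_*$, it also holds if $s\ge\lambda d-1$ and $d\ge d_0(\lambda)$.
\end{prop}

Two antipodal points of $S^{d-1}$ give equality.

\begin{proof}
Let $t_1\ge t_2\ge\cdots$ be the persistences, padded with zeros. By Theorem \ref{thm:two}\,(a), $t_2^2\le3/4$ and
\[
1-t_1^2\ge\sin^2\bigl(\tfrac12\arcsin t_2\bigr)\ge t_2^2/4 .
\]
Suppose that $N_X(t)\le Kt^{-a}$ on $(0,1)$, where $a>0$, and that $s\ge a+2$. Then $t_1^s\le1-t_2^2/4$, and
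\[
\sum_{j\ge2}t_j^s\le\int_0^{t_2}st^{s-1}Kt^{-a}\,dt\le\frac{Ks}{s-a}\Bigl(\frac34\Bigr)^{(s-a-2)/2}t_2^2 .
\]
It therefore suffices to have
\begin{equation}\label{eq:criterion}
\frac{Ks}{s-a}\Bigl(\frac34\Bigr)^{(s-a-2)/2}\le\frac14 .
\end{equation}
Since all $t_j\le1$, we need only treat the smallest $s$ in each assertion.

Lemma \ref{lem:count} allows $K=9^d/2$ and $a=2d$. For $s=18d+8$, the left side of \eqref{eq:criterion} is at most $\frac12\cdot\frac98\cdot\frac{27}{64}\cdot\bigl(9(3/4)^8\bigr)^d$. This is less than $\frac14$, because $9(3/4)^8<1$.

For the second assertion, Lemma \ref{lem:lift} and \eqref{eq:lambda} show that $\rH_*(X_b)\to\rH_*(X_r)$ has rank at most $(r-b)^{-\lambda_*(d+1)}$ for $0<b<r<1$. Put $h=t/(d+1)$. If $\pers(x)>t$, then the open interval $(x^-,x^+)$ contains $[jh,\,jh+t-h]$ for some integer $1\le j\le1/h$. Hence
\[
N_X(t)\le h^{-1}(t-h)^{-\lambda_*(d+1)}\le4^{\lambda_*}(d+1)\,t^{-\lambda_*(d+1)-1}.
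\]
With the corresponding $K$ and $a$, and with $s=\lambda d-1$, the difference $s-a$ grows linearly in $d$. The left side of \eqref{eq:criterion} thus tends to zero.
\end{proof}

\section{Proofs of Theorems \ref{thm:weights} and \ref{thm:exponent}}\label{app:kernel}

\begin{lem}\label{lem:lower}
Let $w$ be a weight. For every data set $X\subset B^d$ and every $q$,
\begin{equation}\label{eq:lower}
L_{d,q}(w)\ge e^{-1/(2\sigma^2)}\sum_{x\in D_q(X)}w(\pers(x)).
\end{equation}
If $w$ is not identically zero on $[0,t_0]$, there are $t\in(0,t_0)$ and $c>0$, independent of $d$, $q$ and $X$, such that $L_{d,q}(w)\ge c\,\#\{x\in D_q(X)\mid\pers(x)\ge t\}$.
\end{lem}

\begin{proof}
We have $\Phi^w_q(\{0\})=0$ and $d_H(X,\{0\})\le1$, so $L_{d,q}(w)\ge\|\Phi_q^w(X)\|_{\mathcal H}$. Expanding the squared norm and using $k_G(x,y)\ge e^{-1/\sigma^2}$ for $x,y\in[0,1]^2$ gives \eqref{eq:lower}.

For the second assertion, continuity gives $0<t'<t<t_0$ and $\eta>0$ with $w\ge\eta$ on $[t',t]$. Cover $[t,1]$ by finitely many intervals $[t'/a,\,t/a]$ with $0<a\le1$, say $m$ of them. One of these intervals contains at least the fraction $1/m$ of the persistences being counted. Apply \eqref{eq:lower} to the corresponding scaled set $aX\subset B^d$.
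\end{proof}

For the upper bounds we follow the matching argument of \cite{KFH16}. Let $\ee=d_H(X,X')$, and match $D_q(X)$ with $D_q(X')$ by Proposition \ref{prop:stab}. For a matched pair $(x,x')$, one member of which may lie on the diagonal, put $x_\tau=(1-\tau)x+\tau x'$. The function $\tau\mapsto\pers(x_\tau)$ is affine, with slope at most $2\ee$ in absolute value. Also, $\|k_G(\cdot,y)-k_G(\cdot,y')\|_{\mathcal H}^2=2-2k_G(y,y')\le|y-y'|^2/\sigma^2$. Integrating along the segments gives
\begin{equation}\label{eq:upper}
\|\Phi_q^w(X)-\Phi_q^w(X')\|_{\mathcal H}\le\ee\sum_{(x,x')}\int_0^1\Bigl(2\,W(\pers(x_\tau))+\frac{\sqrt2}\sigma\,w(\pers(x_\tau))\Bigr)d\tau .
\end{equation}
Here we may take $W=\Lip(w)$, or $W=|w'|$ if $w$ is continuously differentiable. Pairs in which both members have weight zero may be omitted from the sum.

\begin{proof}[Proof of Theorem \ref{thm:weights}]
In case (a), Theorem \ref{thm:two}\,(a) shows that each diagram has at most one generator of nonzero weight. At most two pairs remain in \eqref{eq:upper}, and the bound follows.

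For (b), use Lemma \ref{lem:lower} with $t_0=\sqrt3/2$, together with Theorem \ref{thm:two}\,(b) for $t_1=t_2=\sqrt3/2$ and $k=\lfloor d/2\rfloor$. For (c), use Lemma \ref{lem:lower} with $t_0=\sqrt{8/15}$, together with Proposition \ref{prop:rings}, and decrease $\gamma$ to absorb the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
The bounds on $\lambda_*$ were proved in Appendix \ref{app:total}. By concavity of $\arctan$, we have $\warc(t)\ge\arctan(C)\,t^p$ on $[0,1]$. Apply \eqref{eq:lower} to the sets of Theorem \ref{thm:two}\,(b) with $t_1=t_2=\sqrt3/2$ and $k=\lfloor d/2\rfloor$. Letting $\ee\to0$ gives \eqref{eq:explicit}.

(a) By \eqref{eq:lambda}, there are a $\theta$-separated pair of rank $N\geq 2$ in some $S^{n-1}$ and a number $0<t<\sin\theta$ such that $Nt^{\lambda n}>1$. For $d\ge n$, Lemma \ref{lem:join} with $k=\lfloor d/n\rfloor$ gives a data set in $B^d$ with $N^k$ generators of persistence greater than $t$. At least $N^k/d$ of them have the same degree. For $p\le\lambda d$, inequality \eqref{eq:lower} yields
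\[
L_d(\warc)\ge e^{-1/(2\sigma^2)}\arctan(C)\,\frac{(Nt^{\lambda n})^{d/n}}{Nd}.
\]
Any $\gamma$ with $1<\gamma<(Nt^{\lambda n})^{1/n}$ therefore works for large $d$.

(b) On $[0,1]$ we have $|\warc'(t)|\le Cpt^{p-1}$ and $\warc(t)\le Ct^{p-1}$. Since $p\ge2$, the function $\tau\mapsto\sum_{(x,x')}\pers(x_\tau)^{p-1}$ is convex. By Proposition \ref{prop:total}, it is at most $1$ at $\tau=0$ and $\tau=1$, hence on $[0,1]$. Now \eqref{eq:upper} gives the upper bound in \eqref{eq:linear}.

For the lower bound, let $\bm e$ be a unit vector and $X^a=\{\pm a\bm e\}$ for $0<a\le1$. Then $\|\Phi_0^{\warc}(X^a)\|_{\mathcal H}=\warc(a)$ and $d_H(X^a,X^1)=1-a$. Letting $a\to1$ gives $L_d(\warc)\ge\warc'(1)=Cp/(1+C^2)$.
\end{proof}

\section{Proof of Proposition \ref{prop:rings}}\label{app:rings}

For each $N\ge2$ we construct $N$ generators in dimension $O(\log N)$. Implied constants depend only on $t$ and $q$. We begin with $q=1$.

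\paragraph{The data.}
Choose $r>t$ and $\eta>0$ with $r^2+\eta<8/15$ and $r-\sqrt\eta>t$. Let $\T=\R/\Z$, and write $|s|$ for the distance from $s\in\T$ to $0$. The function
\[
\kappa(u)=\tfrac13\bigl((1+\cos2\pi u_1)(1+\cos2\pi u_2)-1\bigr)
\]
on $\T^2$ has nonnegative Fourier coefficients, so it is positive definite. It satisfies $\kappa\le\kappa(0)=1$, and it equals $-1/3$ when a coordinate of $u$ is $1/2$. Choose $\delta\in(0,1/4)$ such that $\kappa(u)/5\le-1/15+\eta$ whenever a coordinate of $u$ is at distance at most $\delta$ from $1/2$.

Put $h=\delta/N$. On the set $Z=\{1,\dots,N\}\times\{0,\frac1m,\dots,\frac{m-1}m\}$, define $\varphi(i,s)=(s,is)\in\T^2$. For $z=(i,s)$ and $z'=(j,s')$, put
\[
K(z,z')=\tfrac15\,\kappa\bigl(\varphi(z')-\varphi(z)\bigr)+\tfrac45\,\mathbf 1_{i=j}\,\bigl(1-|s'-s|/h\bigr)_+ .
\]
The tent function on $\T$ is the normalized autocorrelation of an interval. Hence $K$ is positive definite, and $K(z,z)=1$. Call $z,z'$ {\em near} if $i=j$ and $|s'-s|<h$. We can choose $m=O(N)$ so that cyclically consecutive points with the same index $i$ are near and satisfy $K\ge1-\eta$.

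By the Johnson--Lindenstrauss lemma \cite{JL84}, any $M\ge2$ unit vectors in a Hilbert space can be replaced by unit vectors in dimension $O(\eta^{-2}\log M)$, changing each inner product by at most $\eta$. We thus obtain unit vectors $\bm x_z\in\R^d$ with $d=O(\log N)$ and $|\inn{\bm x_z}{\bm x_{z'}}-K(z,z')|\le\eta$. Let $X=\{\bm x_z\mid z\in Z\}$. Consecutive points are at distance at most $2\sqrt\eta$. Each index $i$ therefore defines a closed polygon $\Gamma_i$ in the \v Cech complex at every radius greater than $\sqrt\eta$.

\paragraph{Edges and triangles.}
Consider the \v Cech complex at radius $r$, with vertex set $Z$. The uniform measure on the vertices of a simplex has variance less than $r^2$.

For an edge, this gives $\inn{\bm x_z}{\bm x_{z'}}>1-2r^2$, so $K(z,z')>-1/15+\eta$. If $z,z'$ are not near, the choice of $\delta$ shows that $\varphi(z')-\varphi(z)$ has a unique lift $\Delta(z,z')\in\R^2$ with $\|\Delta(z,z')\|_\infty<1/2-\delta$. If they are near, with index $i$, such a lift also exists. In that case it is a multiple of $(1,i)$ and has norm less than $\delta$.

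Three vertices without a near pair have pairwise inner products at most $1/5+\eta$. Their variance is then at least $8/15-2\eta/3>r^2$. Hence every triangle can be written as $\{z,z',z''\}$ with $z,z'$ near. For such a triangle,
\begin{equation}\label{eq:additive}
\Delta(z,z'')=\Delta(z,z')+\Delta(z',z''),
\end{equation}
because both sides lift the same element of $\T^2$ and have maximum norm less than $1/2$.

\paragraph{Cocycles.}
Let $a_1,\dots,a_N$ be arbitrary integers. For $i\ne j$, let $\xi_{ij}=\xi_{ji}$ be the linear form on $\R^2$ with $\xi_{ij}(1,i)=a_i$ and $\xi_{ij}(1,j)=a_j$. Let $\xi_{ii}(u)=a_iu_1$. On the edge from $z=(i,s)$ to $z'=(j,s')$, with $s,s'\in[0,1)$, put
\[
\omega(z,z')=\xi_{ij}(\Delta(z,z'))+a_is-a_js' .
\]
This cochain is antisymmetric. It is a real cocycle by \eqref{eq:additive}, since $\xi_{ij}$ and $\xi_{ii}$ agree on multiples of $(1,i)$. It takes integer values on edges with $i=j$, and its sum along $\Gamma_i$ is $a_i$.

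Replace $\omega(z,z')$ by its floor whenever $i<j$, and extend antisymmetrically. Every triangle has two vertices with the same index, and the edge between them carries an integer, so the cocycle relation is preserved. We obtain an integer cocycle with the prescribed value $a_i$ on each $\Gamma_i$. The classes of $\Gamma_1,\dots,\Gamma_N$ are therefore independent at radius $r$ over every field. Thus $D_1(X)$ has $N$ generators of persistence at least $r-\sqrt\eta>t$.

\paragraph{Higher degrees.}
Choose $b>\sqrt\eta$ with $r-b>t$. Lemma \ref{lem:lift} gives a $\theta$-separated pair $(A,Y)$ in $S^d$ with $\sin\theta>t$ and rank at least $N$ in degree one. The cones $\hat A\times\R^{q-1}$ and $\hat Y\times\{0\}$ define a $\theta$-separated pair in $S^{d+q-1}$. By \eqref{eq:relative} and \eqref{eq:kunneth}, it has rank at least $N$ in degree $q$. Lemma \ref{lem:join} with $k=1$ and $\ee=\sin\theta-t$ gives the required data set in $B^{d+q}$. \qed

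\begin{thebibliography}{CCGGO09}

\bibitem[ACD24]{ACD24} C.~Arnal, D.~Cohen-Steiner and V.~Divol. Wasserstein convergence of \v Cech persistence diagrams for samplings of submanifolds. arXiv:2406.14919, 2024.

\bibitem[At68]{At68} M.~F.~Atiyah. Bott periodicity and the index of elliptic operators. {\em Quart. J. Math. Oxford}, 19:113--140, 1968.

\bibitem[BCM24]{BCM24} A.~Balitskiy, B.~Coskunuzer and F.~M\'emoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.

\bibitem[CCGGO09]{CCGGO09} F.~Chazal, D.~Cohen-Steiner, M.~Glisse, L.~Guibas and S.~Oudot. Proximity of persistence modules and their diagrams. In {\em Symposium on Computational Geometry}, 2009.

\bibitem[CEH07]{CEH07} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer. Stability of persistence diagrams. {\em Discrete Comput. Geom.}, 37:103--120, 2007.

\bibitem[CEHM10]{CEHM10} D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer and Y.~Mileyko. Lipschitz functions have $L_p$-stable persistence. {\em Found. Comput. Math.}, 10:127--139, 2010.

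\bibitem[DP19]{DP19} V.~Divol and W.~Polonik. On the choice of weight functions for linear representations of persistence diagrams. {\em J. Appl. Comput. Topol.}, 3:249--283, 2019.

\bibitem[EP24]{EP24} H.~Edelsbrunner and J.~Pach. Maximum Betti numbers of \v Cech complexes. In {\em Symposium on Computational Geometry}, 2024. arXiv:2310.14801.

\bibitem[JL84]{JL84} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. {\em Contemp. Math.}, 26:189--206, 1984.

\bibitem[KFH16]{KFH16} G.~Kusano, K.~Fukumizu and Y.~Hiraoka. Persistence weighted Gaussian kernel for topological data analysis. arXiv:1601.01741, 2016.

\bibitem[Pe24]{Pe24} A.~Petrunin. Veronese minimizes normal curvatures. arXiv:2408.05909, 2024.

\bibitem[Ra55]{Ra55} R.~A.~Rankin. The closest packing of spherical caps in $n$ dimensions. {\em Proc. Glasgow Math. Assoc.}, 2:139--144, 1955.

\bibitem[Sp66]{Sp66} E.~H.~Spanier. {\em Algebraic Topology}. McGraw-Hill, 1966.

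\end{thebibliography}

\end{document}
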